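# Le Cam distances between the maximum entropy models on graphs with continuous and discrete weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum entropy models on weighted graphs come in three types, with continuous, infinite discrete or finite discrete weights. The second is obtained from the first by rounding down, and the third from the second by reduction modulo $q$. We determine how much information on the $n$ vertex parameters these operations destroy. If all sums $\theta_i+\theta_j$ lie in $(0,M_n]$, the Le Cam distance between the continuous and the infinite discrete model is $\operatorname{erf}(n^{1/2}M_n^2/48)+o(1)$. Rounding is therefore asymptotically lossless if and only if $M_n=o(n^{-1/4})$, and no positive lower bound on the sums is needed. We also find the exact thresholds for finite discrete weights. These results rest on a general formula for the distance between two degree models in terms of their edge variances.

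## 1 Introduction

A group of neurons can pass on a real-valued signal through the timing differences between pairs of cells. Hillar and Wibisono (2013) modelled these differences as independent edge weights with natural parameters $\theta_i+\theta_j$, taking values in $[0,\infty)$, $\{0,1,\ldots\}$ or $\{0,\ldots,q-1\}$. The three models are usually treated separately, but they can be built from one graph. If $a$ is exponential, then $\lfloor a\rfloor$ has the infinite discrete law and $\lfloor a\rfloor \bmod q$ has the finite discrete law, both with the same parameter as $a$. This raises the question of how finely the receiver must measure time. Given only the discrete weights, can it produce a continuous graph that no test can tell from a true one, even a test that knows the parameters?

The existing theory mainly concerns estimation and testing within one model. Consistency of the maximum likelihood estimator (MLE) was proved by Chatterjee, Diaconis and Sly (2011) for binary edges and by Hillar and Wibisono (2013) for weighted edges. Asymptotic normality of finitely many coordinates is due to Yan and Xu (2013) and Yan, Zhao and Qin (2013), respectively. Yan, Leng and Zhu (2016) treated directed graphs, and Yan et al. (2023) treated likelihood ratio tests. Thomas and Blitzstein (2011) studied the cost of dichotomizing edge weights by simulation.

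Our question is one about the Le Cam distance. Its exact value is known for Gaussian shift experiments (Torgersen, 1991). Its order is known for adding observations in fixed dimension (Mammen, 1986), and for density estimation against white noise (Ray and Schmidt-Hieber, 2018). The closest work in growing dimension is that of Axelrod et al. (2022), who compare two sample sizes in one model. They give the exact distance for Gaussian means and its order for product families and several other examples. Their bound for general exponential families contains an unspecified dimension-dependent constant.

In this paper we find the exact asymptotic distance between two different degree models. To our knowledge, even its order was unknown. There are three difficulties. The degrees are dependent, and may be discrete in one model and continuous in the other. With $n$ parameters and about $n^2/2$ observations, the normal approximation fails in total variation. Finally, near the boundary of the parameter space a single edge can carry most of the information on a vertex. We handle the first two by a saddlepoint approximation, following Barvinok and Hartigan (2013), and the third by an exact factorization of the experiments.

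Section 2 states the results, Section 3 illustrates them, and Section 4 is a discussion. The proofs are in Appendices A–C.

## 2 Asymptotic equivalences

For an edge $e=\{i,j\}$ and $x\in\mathbb R^n$, write $x_e=x_i+x_j$. For a measure $\nu$ on $\mathbb R$, put
$$k(t)=\log\int e^{-ta}\nu(da),\qquad \nu_t(da)=e^{-ta-k(t)}\nu(da),\qquad v(t)=k''(t).$$
In the experiment $\mathcal E_n(\nu)$ we observe independent weights $a_e\sim\nu_{\theta_e}$ on the complete graph with $n$ vertices. The degree sequence $d$, with $d_i=\sum_{e\ni i}a_e$, is sufficient. The parameter ranges over
$$\Theta_n(I)=\{\theta\in\mathbb R^n:\theta_e\in I\text{ for all }e\}$$
for an interval $I$. We write $\mathcal C_n$, $\mathcal G_n$ and $\mathcal F_{n,q}$ when $\nu$ is Lebesgue measure on $[0,\infty)$, counting measure on $\{0,1,\ldots\}$ and counting measure on $\{0,\ldots,q-1\}$, respectively.

For experiments $\mathcal E=\{P_\theta\}$ and $\tilde{\mathcal E}=\{\tilde P_\theta\}$, the deficiency and the Le Cam distance are
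$$\delta(\mathcal E,\tilde{\mathcal E})=\inf_{\mathsf K}\sup_\theta\|\mathsf KP_\theta-\tilde P_\theta\|_{TV},\qquad \Delta(\mathcal E,\tilde{\mathcal E})=\max\{\delta(\mathcal E,\tilde{\mathcal E}),\delta(\tilde{\mathcal E},\mathcal E)\}.$$
Here $\mathsf K$ ranges over Markov kernels and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. For losses in $[0,1]$, a risk function attainable in one experiment is attainable within $\Delta$ in the other. Let $\Phi$ be the standard normal distribution function and $\operatorname{erf}(x)=2\Phi(\sqrt2x)-1$.

### 2.1 General weights

Let $I$ be a fixed compact interval of positive length. A sequence of measures $\nu_n$ is *regular on $I$* if there are constants $c,C>0$, a compact interval $J$ containing $I$ in its interior, and spans $h_n\in[0,C]$ such that the following hold for all large $n$ and all $t\in J$.

**(R1)** $\nu_{n,t}$ is defined and $\int e^{c|a|}\nu_{n,t}(da)\le C$.

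**(R2)** $|\int e^{isa}\nu_{n,t}(da)|\le(1+s^2)^{-c}$ for $|s|\le\pi/h_n$, where $\pi/0=\infty$. If $h_n>0$, then $\nu_n$ is carried by $h_n\mathbb Z$.

**Theorem 1.** *Let $\nu_n$ and $\tilde\nu_n$ be regular on $I$, possibly with different spans, and let $v_n$ and $\tilde v_n$ be their variance functions. Then, over $\Theta_n(I)$,*
$$\Delta\{\mathcal E_n(\nu_n),\mathcal E_n(\tilde\nu_n)\}=\operatorname{erf}\Big(\frac{\sqrt n}{4}\max_{t\in I}\Big|\log\frac{\tilde v_n(t)}{v_n(t)}\Big|\Big)+o(1).$$

The proof is in Appendices A and B.

### 2.2 Continuous and infinite discrete weights

The measures defining $\mathcal C_n$ and $\mathcal G_n$ are not regular near $t=0$, where their variances diverge. Our main theorem, proved in Appendix C, holds up to that boundary.

**Theorem 2.** *Let $M_n>0$ and $0\le L_n\le(1-n^{-1/3})M_n$ be arbitrary sequences. Then, over $\Theta_n((L_n,M_n])$,*
$$\Delta(\mathcal G_n,\mathcal C_n)=\operatorname{erf}\Big(\frac{\sqrt n\,M_n^2}{48}\Big)+o(1).$$
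*In particular, the two models are asymptotically equivalent if and only if $M_n=o(n^{-1/4})$.*

The restriction on $L_n$ only keeps the parameter set from being too thin. The value $L_n=0$ is allowed.

### 2.3 Finite discrete weights

Let $\mathcal F_{n,q}^h$ be the model given by counting measure on $\{0,h,\ldots,(q-1)h\}$. It describes continuous weights read from a cyclic clock with $q$ ticks of length $h$.

**Theorem 3.** *Fix $0<L<M$ and let $q_n\ge2$ be any integers. Over $\Theta_n([L,M])$,*
$$\Delta(\mathcal F_{n,q_n},\mathcal G_n)=\operatorname{erf}\big\{\sqrt n\,q_n^2e^{-q_nL}\sinh^2(L/2)\big\}+o(1),\tag{1}$$
$$\inf_{h>0}\Delta(\mathcal F^h_{n,q_n},\mathcal C_n)=\operatorname{erf}\Big\{\frac{M^2\sqrt n\,(\log n)^2}{192L^2q_n^2}\Big\}+o(1).\tag{2}$$

**Remark 1.** By (1), the two discrete models are asymptotically equivalent exactly when $q_nL-\frac12\log n-2\log\log n\to+\infty$. By (2), a clock with $q_n$ ticks can replace continuous measurement exactly when $q_n/(n^{1/4}\log n)\to\infty$.

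**Remark 2.** The edge variances in $\mathcal C_n$ and $\mathcal G_n$ are $t^{-2}$ and $t^{-2}-1/12+O(t^2)$. The normalizations in the central limit theorems of Yan, Zhao and Qin (2013) therefore agree asymptotically as soon as $M_n\to0$. Yet the distance tends to one when $n^{-1/4}\ll M_n\ll1$.

**Remark 3.** The obvious way to undo rounding is to add a uniform variable to each weight. When all $\theta_e=M_n\to0$, this biases the total weight by about $n^2M_n/24$, against a standard deviation of order $n/M_n$. It fails once $M_n\gg n^{-1/2}$, well before the threshold of Theorem 2.

**Remark 4.** For regular measures with $h_n=0$, Proposition 2 below gives the joint law of all $n$ MLEs up to $o(1)$ in total variation. It is a normal law tilted by the cubic polynomial $F$ in (9). At $\theta=t\mathbf 1/2$, Wick's formula and Proposition 1 give $\operatorname{Var}F\ge c\,v'(t)^2$, so the tilt cannot be dropped in general.

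## 3 Numerical illustration

The table evaluates the leading term in Theorem 2. It is not a simulation and does not measure the $o(1)$ error.

| $n$ | $M_n=0.1$ | $M_n=0.2$ | $M_n=0.5$ |
|---|---|---|---|
| $10^2$ | 0.002 | 0.009 | 0.059 |
| $10^4$ | 0.024 | 0.094 | 0.539 |
| $10^6$ | 0.232 | 0.761 | 1.000 |

At $M_n=0.2$, rounding removes at most about one third of one percent of the Fisher information of an edge. The effect on the whole experiment nevertheless grows from negligible to large with the size of the network.

## 4 Summary and discussion

For regular weights, the asymptotic Le Cam distance between two degree models depends only on the largest relative discrepancy between their edge variances. Among the maximum entropy models, the loss from rounding is governed by the largest sum $\theta_i+\theta_j$, and the loss from reduction modulo $q$ by the smallest.

We have not quantified the $o(1)$ terms, and Theorem 3 is proved only for a fixed interval. Our kernels resample a graph given its degrees, and we have not studied their computational cost.

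## Appendix A

In this appendix $\nu=\nu_n$ is regular on $I$, with span $h$. The constants $c,C>0$ may change from line to line. Limits are proved along arbitrary sequences of parameters, so they are uniform, and we pass freely to subsequences. We write $|x|$ for the Euclidean norm, $\|H\|$ for the operator norm, and $r=n^{-1/2}\log n$.

By (R1) and (R2), $c\le v\le C$ on $J$, and the derivatives of $v$ of each fixed order are bounded there. Let $\alpha_e\in\mathbb R^n$ be the indicator vector of $e$. For $y\in\Theta_n(J)$, put
$$z(y)=\sum_ek(y_e),\qquad \mu(y)=-\nabla z(y)=\mathbb E_yd,\qquad V(y)=\sum_ev(y_e)\alpha_e\alpha_e^T,$$
$$D(y)=\tfrac12\log\det V(y),\qquad \ell_{ef}(y)=\alpha_e^TV(y)^{-1}\alpha_f .$$
Since $\sum_ex_e^2=(n-2)|x|^2+(\sum_ix_i)^2$, the eigenvalues of $V(y)$ lie in $[cn,Cn]$. In particular $\mu$ is injective. We use the following result of Yan and Xu (2013), in the form of Proposition 1 of Yan, Zhao and Qin (2013).

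**Proposition 1.** *If a symmetric matrix $V$ has off-diagonal entries in $[c,C]$ and $v_{ii}=\sum_{j\ne i}v_{ij}$, then all entries of $V^{-1}-\operatorname{diag}(1/v_{ii})$ are $O(n^{-2})$.*

Thus $V/n$ and $nV^{-1}$ have diagonal entries $O(1)$ and off-diagonal entries $O(1/n)$. Products preserve this pattern. By the resolvent identity, $n\{V(y)^{-1}-V(y')^{-1}\}/\|y-y'\|_\infty$ has it too. Hence
$$\|V(y)^{-1}x\|_\infty\le\frac Cn\|x\|_\infty,\qquad \|\{V(y)^{-1}-V(y')^{-1}\}x\|_\infty\le\frac Cn\|y-y'\|_\infty\|x\|_\infty.\tag{3}$$
Also, $\ell_{ef}$ is $O(n^{-1})$ if $e$ and $f$ meet and $O(n^{-2})$ otherwise. Its increments obey the same bounds multiplied by $\|y-y'\|_\infty$. As $\partial_iD=\frac12\sum_{e\ni i}v'(y_e)\ell_{ee}$, we get
$$\|\nabla D(y)\|_\infty\le C,\qquad\|\nabla D(y)-\nabla D(y')\|_\infty\le C\|y-y'\|_\infty.\tag{4}$$
Finally, suppose that $y$ is within sup-distance $r$ of $\Theta_n(I)$ and $\|x\|_\infty=o(n)$. Integrating $\dot y=-V(y)^{-1}x$ over unit time shows that $\mu(y)+x$ is in the range of $\mu$, and that
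$$\|\mu^{-1}(\mu(y)+x)-y\|_\infty\le C\|x\|_\infty/n.\tag{5}$$

We first prove a lemma on perturbed Gaussian measures. Let $m=n$ or $2n$. If $m=2n$, write $x=(x',x'')$ and $x_e=(x'_e,x''_e)$. Let $\gamma=N(0,Q^{-1})$ on $\mathbb R^m$, where $Q$ has eigenvalues in $[cn,Cn]$. Let $B=[-r,r]^m$, so that $\gamma(B)\to1$, and let $\mathbb E_B$ be expectation under $\gamma$ conditioned on $B$. We use three kinds of functions.

- A *cubic term* is $F(x)=l^Tx+\sum_ep_e(x_e)$, where $\|l\|_\infty\le C$ and the $p_e$ are homogeneous cubics with bounded coefficients.
- A *quadratic term* is $G(x)=x^THx-\mathbb E_\gamma x^THx$, where $\|H\|\le C\sqrt n$.
- A *remainder* is a function $R\in C^1(B)$ with $\|\nabla R\|_\infty\le Cnr^3$.

Variances in the lemma are taken under $\gamma$.

**Lemma 1.** *Let $F,G,R$ be as above.*

*(a) $\operatorname{Var}F$ and $\operatorname{Var}G$ are bounded. Under $\gamma$, $F$ and $G$ are asymptotically independent centred normal variables with these variances.*

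*(b) For every fixed real $\lambda$, $\mathbb E_Be^{\lambda(R-\mathbb E_BR)}\to1$ and $\mathbb E_Be^{\lambda F}=O(1)$.*

*(c) Let $\Pi$ be the probability measure with $d\Pi/d\gamma\propto1_Be^{F+R}$. Then $d\Pi/d\gamma$ is bounded in $L^2(\gamma)$ and equals $\exp\{F-\frac12\operatorname{Var}F+o_p(1)\}$ under $\gamma$. Under $\Pi$, $G$ is still asymptotically $N(0,\operatorname{Var}G)$.*

*Proof.* Differentiation gives
$$|\nabla F|^2\le Cn(1+n\|x\|_4^4),\qquad\|\nabla^2F\|\le Cn\|x\|_\infty.\tag{6}$$
Under $\gamma$, all fixed moments of $n\|x\|_4^4$ and $|x|^2$ are bounded.

(a) Write a fixed linear combination of $F$ and $G$ as $g(Z)$, where $Z=Q^{1/2}x$ is standard normal. By (6), $\mathbb E|\nabla g|^4\le C$ and
$$\mathbb E\|\nabla^2g\|^4\le C\,\mathbb E(\|x\|_\infty+n^{-1/2})^4\to0.$$
The Poincaré inequality bounds $\operatorname{Var}g$. By Theorem 2.2 of Chatterjee (2009), the total variation distance of $g(Z)$ from the normal law with the same mean and variance is at most
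$$2\sqrt5\,(\mathbb E|\nabla g|^4\,\mathbb E\|\nabla^2g\|^4)^{1/4}/\operatorname{Var}g.$$
The case $\operatorname{Var}g\to0$ is trivial. Since $F$ is odd and $G$ is even, they are uncorrelated, and (a) follows.

(b) A standard normal law conditioned on a convex set is a 1-Lipschitz image of the standard normal law (Caffarelli, 2000). For Lipschitz $g$, we have $\mathbb Ee^{g(Z)-\mathbb Eg(Z)}\le\mathbb Ee^{\pi^2|\nabla g(Z)|^2/8}$ (Pisier, 1986). Together these give, for $f\in C^1(B)$,
$$1\le\mathbb E_Be^{f-\mathbb E_Bf}\le\mathbb E_Be^{C|\nabla f|^2/n}.$$
The first claim follows because $|\nabla R|^2/n\le Cn^2r^6\to0$. The function $n\|x\|_4^4$ is itself a remainder with bounded mean, so its fixed exponential moments under $\mathbb E_B$ are bounded. The second claim now follows from (6) and $\mathbb E_BF=O(1)$.

(c) By (b), $e^{R-\mathbb E_BR}\to1$ in every $L^p$ on $B$. By (a) and uniform integrability, $\mathbb E_Be^F=e^{\operatorname{Var}F/2}+o(1)$. This proves the statements on $d\Pi/d\gamma$. For the last statement, apply uniform integrability and the asymptotic independence in (a) to $\mathbb E_\gamma(e^{i\lambda G}d\Pi/d\gamma)$. ∎

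Next comes a local limit theorem. For binary weights it is equivalent to Theorem 1.4 of Barvinok and Hartigan (2013). Barvinok and Hartigan (2012) treat geometric weights on bipartite graphs, and the method goes back to McKay and Wormald (1990). We give a proof because we need uniformity in the measure and its span.

If $h=0$, let $p_y$ be the density of $d$ under $y$. The proof below shows that it has a continuous version. If $h>0$, put $p_y(x)=\mathbb P_y(d=x)/(2h^n)$ for $x$ in the lattice $\Lambda=\{hj:j\in\mathbb Z^n,\ \sum_ij_i\text{ even}\}$.

**Lemma 2.** *Uniformly over $y\in\Theta_n(J)$, with $\mu(y)\in\Lambda$ if $h>0$,*
$$p_y(\mu(y))=(2\pi)^{-n/2}\exp\{-D(y)+\beta(y)+o(1)\}.$$
*The function $\beta$ is defined on all of $\Theta_n(J)$ and satisfies $|\beta|\le C$ and $|\beta(y)-\beta(y')|\le C\|y-y'\|_\infty$.*

*Proof.* Let $\phi_e$ be the characteristic function of $a_e-\mathbb E_ya_e$. For real $s$, let $\langle s\rangle$ be the distance from $s$ to $(2\pi/h)\mathbb Z$, or $|s|$ if $h=0$. Put $\omega(s)=\log(1+\langle s\rangle^2)$. Then $|\phi_e|\le e^{-c\omega}$ and
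$$\omega(s\pm s')\le2\omega(s)+2\omega(s').\tag{7}$$
For $s\in\mathbb R^n$, let $S(s)=\sum_i\omega(s_i)$. Set $T=\mathbb R^n$ if $h=0$, and otherwise
$$T=\{s\in[-\pi/h,\pi/h]^n:S(s)\le S(s+\pi\mathbf 1/h)\}.$$
In the lattice case, the shift by $\pi\mathbf 1/h$ preserves $\prod_e\phi_e(s_e)$ and exchanges $T$ with its complement in the torus, up to a null set. Fourier inversion therefore gives, in both cases,
$$p_y(\mu(y))=(2\pi)^{-n}\int_T\prod_e\phi_e(s_e)\,ds.$$
Integrability is shown in Step 2.

*Step 1: the box $B$.* On $B$,
$$\sum_e\log\phi_e(s_e)=-\tfrac12s^TV(y)s+iF(s)+R(s)+O(n^2r^5),$$
where $F=\frac16\sum_ev'(y_e)s_e^3$ is a cubic term and $R=\frac1{24}\sum_ev''(y_e)s_e^4$ is a remainder. Take $Q=V(y)$. Since $R$ is bounded in $L^2(\gamma)$, we have $\mathbb E_BR=\mathbb E_\gamma R+o(1)$. By Lemma 1, the integral over $B$ is $(2\pi)^{n/2}e^{-D(y)}\{e^{\beta(y)}+o(1)\}$, with $\beta=\mathbb E_\gamma R-\frac12\operatorname{Var}F$. The integral of the modulus is $O\{(2\pi)^{n/2}e^{-D(y)}\}$. By Wick's formula,
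$$\beta(y)=\frac18\sum_ev''(y_e)\ell_{ee}^2-\frac1{72}\sum_{e,f}v'(y_e)v'(y_f)(9\ell_{ee}\ell_{ff}\ell_{ef}+6\ell_{ef}^3).$$
Only $O(n^3)$ pairs of edges meet, so the bounds on $\ell_{ef}$ give both properties of $\beta$.

*Step 2: large values of $S$.* Let $\psi_e=\max(|\phi_e|,e^{-C\omega})$, with $C$ so large that $\psi_e=|\phi_e|$ in a fixed neighbourhood of zero. Put $\Psi(s)=\prod_e\psi_e(s_e)$ and $W=\sum_e\omega(s_e)$.

Apply (7) to $2s_k=(s_k+s_i)+(s_k+s_j)-(s_i+s_j)$ and average over $i,j$. This gives $\sum_k\omega(2s_k)\le CW/n$. Hence some $k$ satisfies
$$\sum_j\omega(s_j+s_k)+n\omega(2s_k)\le CW/n.$$
Choose $\sigma\in\{0,\pi/h\}$, or $\sigma=0$ if $h=0$, with $\langle s_k-\sigma\rangle=\langle2s_k\rangle/2$. By (7), $S(s+\sigma\mathbf 1)\le CW/n$. Thus $W\ge cnS$ and $\Psi\le e^{-cnS}$ on $T$.

Since $\int_{\mathbb R}(1+s^2)^{-cn/2}ds\le C/\sqrt n$, the function $\Psi$ is integrable on $T$, and
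$$\int_{T\cap\{S>S_0\}}\Psi\le e^{-cnS_0/2}(C/\sqrt n)^n.$$
For a large constant $S_0$ this is $o(e^{-D(y)})$, because $e^{-D(y)}\ge(Cn)^{-n/2}$.

*Step 3: the remaining region.* Fix $i$, and fix the other coordinates subject to $\sum_{j\ne i}\omega(s_j)\le S_0$. By (7),
$$c\,e^{-Cn\omega(s_i)}\le\prod_{e\ni i}\psi_e(s_e)\le Ce^{-cn\omega(s_i)}.$$
So the integral of $\Psi$ in $s_i$ over $r<|s_i|\le\pi/h$ is at most $Ce^{-c(\log n)^2}$ times its integral over $|s_i|\le n^{-1/2}$. The latter points have $S\le S_0+1$. They lie in $T$ for large $n$, since $S(s+\pi\mathbf 1/h)\ge cn-S(s)$ when $h>0$. Integrating over the other coordinates, summing over $i$ and adding Step 2, we obtain
$$\int_{T\setminus B}\Psi\le o(e^{-D(y)})+o(1)\int_T\Psi .$$
Together with the bound on $\int_B\Psi$ in Step 1, this shows that $T\setminus B$ is negligible. ∎

We now replace the graph by an experiment that depends on $\nu$ only through $v$. Put
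$$K(y,\theta)=z(\theta)-z(y)-\mu(y)^T(y-\theta)=\sum_e\int_{\theta_e}^{y_e}(t-\theta_e)v(t)\,dt .$$
Let $\Pi_\theta$ be the probability measure on $\theta+B$ with density
$$Z_\theta^{-1}\exp\{D(y)-K(y,\theta)\}.\tag{8}$$
This is a truncated form of the $p^*$ formula of Barndorff-Nielsen (1983). By Taylor's formula and (4), the law of $u=y-\theta$ is of the form in Lemma 1(c), with $Q=V(\theta)$ and
$$F(u)=\nabla D(\theta)^Tu-\frac13\sum_ev'(\theta_e)u_e^3.\tag{9}$$

**Proposition 2.** *Over $\Theta_n(I)$, $\Delta(\mathcal E_n(\nu),\{\Pi_\theta\})\to0$, and $Z_\theta=(2\pi)^{n/2}e^{-\beta(\theta)+o(1)}$ uniformly. If $h=0$, the law of the MLE is within $o(1)$ of $\Pi_\theta$ in total variation.*

*Proof.* Let $g$ be the density of $\mu(y)$ under $\Pi_\theta$, so that $g(\mu(y))=Z_\theta^{-1}e^{-D(y)-K(y,\theta)}$. Since $d$ is sufficient and $\mu$ is injective, it is enough to compare the law of $d$ with $g$.

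Exponential tilting gives $p_\theta(\mu(y))=p_y(\mu(y))e^{-K(y,\theta)}$. Put $c_\theta=(2\pi)^{-n/2}e^{\beta(\theta)}Z_\theta$. By Lemma 2,
$$p_\theta(x)=\{1+o(1)\}c_\theta\, g(x)\tag{10}$$
uniformly for $x\in\mu(\theta+B)$, with $x\in\Lambda$ if $h>0$.

By (R1) and Bernstein's inequality, $\|d-\mu(\theta)\|_\infty\le C(n\log n)^{1/2}$ with probability tending to one. On this event $d\in\mu(\theta+B/4)$, by (5). If $h=0$, integrating (10) gives $c_\theta\to1$ and convergence in total variation. The MLE is $\mu^{-1}(d)$, so this case is complete.

Now let $h>0$. Smoothing a lattice observation by added noise is standard; see Carter (2002). We use a quadratic spline, because its variance on the lattice does not depend on its position.

*Step 1: an expansion of $g$.* At $x=\mu(y)$, the gradient of $\log g$ is
$$w=y-\theta+V(y)^{-1}\nabla D(y).$$
Let $u=y-\theta\in3B/4$ and $\|\xi\|_\infty\le C$. Along the segment from $x$ to $x+\xi$, the point $y$ moves by $O(1/n)$ in sup norm. By (3) and (4), its velocity is $-V(\theta)^{-1}\xi+O(r/n)$, and $V^{-1}\nabla D$ changes by $O(n^{-2})$, both in sup norm. Hence
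$$\log\frac{g(x+\xi)}{g(x)}=w^T\xi-\tfrac12\xi^TV(\theta)^{-1}\xi+O(r),\qquad\|w-u\|_\infty\le C/n.\tag{11}$$

Suppose that $\xi$ is random, with independent bounded coordinates of mean zero and variance $h^2/4$. Then
$$\log\mathbb Ee^{w^T\xi}=h^2|u|^2/8+O(nr^3).$$
After tilting by $e^{w^T\xi}$, the coordinates remain independent and bounded, with means $O(r)$ and variances $h^2/4+O(r)$. Under the tilted law, $\xi^TV(\theta)^{-1}\xi$ is bounded and has mean $h^2\operatorname{tr}V(\theta)^{-1}/4+O(r)$. Changing one coordinate changes it by $O(1/n)$, so its variance is $O(1/n)$ by the Efron–Stein inequality. Therefore
$$\mathbb Eg(x+\xi)=g(x)e^{\chi(u)+o(1)},\qquad\chi(u)=\frac{h^2}8\{|u|^2-\operatorname{tr}V(\theta)^{-1}\}.\tag{12}$$
The function $\chi$ is a remainder with $\mathbb E_B\chi\to0$. By Lemma 1, $e^\chi\to1$ in $L^1(\Pi_\theta)$, and $\Pi_\theta(u\in B/2)\to1$.

*Step 2: from the lattice to $g$.* Obtain $d'$ from $d$ by adding $h$ to the first coordinate with probability $1/2$. Parity recovers $d$ from $d'$. By (10) and (11),
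$$\mathbb P_\theta(d'=x)=\{1+o(1)\}c_\theta h^ng(x),\qquad x\in h\mathbb Z^n\cap\mu(\theta+3B/4).\tag{13}$$

Let $\xi^0$ have independent coordinates, each a sum of three independent uniform variables on $[-h/2,h/2]$, and let $N_h$ be its density. For every $x$, the numbers $h^nN_h(j-x)$, $j\in h\mathbb Z^n$, form a probability distribution. Under it the coordinates of $j-x$ are independent and bounded, with mean zero and variance $h^2/4$. Indeed, in one dimension with $h=1$ and $|x|\le1/2$, the masses at $-1,0,1$ are
$$\tfrac12(\tfrac12-x)^2,\qquad\tfrac34-x^2,\qquad\tfrac12(\tfrac12+x)^2.$$
So (12) applies both to this distribution and to $\xi^0$.

By (12) and (13), the density of $d'+\xi^0$ on $\mu(\theta+B/2)$ is $\{1+o(1)\}c_\theta\,g\,e^\chi$. This set has probability tending to one under both laws. It follows that $c_\theta\to1$, and that the law of $d'+\xi^0$ is within $o(1)$ of $g$ in total variation.

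*Step 3: from $g$ to the lattice.* Given $X\sim g$, output $j\in h\mathbb Z^n$ with probability $h^nN_h(j-X)$. By (12), the output has mass $\{1+o(1)\}h^ng(j)e^{\chi(u)}$ at $j=\mu(\theta+u)$, for $u\in B/2$.

By Step 2, $\chi(\mu^{-1}(d'+\xi^0)-\theta)\to0$ in probability. By (5), removing $\xi^0$ changes this quantity by $O(r)$. Comparing with (13), the ratio of the output mass function to that of $d'$ tends to one in $\mathbb P_\theta$-probability. This implies convergence in total variation. None of the kernels depends on $\theta$. ∎

## Appendix B

Let $\nu$ and $\tilde\nu$ be regular on $I$, and mark objects attached to $\tilde\nu$ with a tilde. Put $f=\log(\tilde v/v)$ and $\eta=\max_I|f|$. The lower bound compares the best probabilities of capturing $\theta$ in a ball. This is the usual decision problem for Gaussian shifts; compare Torgersen (1991) and Axelrod et al. (2022).

**Proposition 3.** *Suppose that $[t_n-2r,t_n+2r]\subset I$ and $f(t_n)\ge0$, and let $\theta^0=t_n\mathbf 1/2$. Over the parameter set $\theta^0+B$,*
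$$\delta\{\mathcal E_n(\nu),\mathcal E_n(\tilde\nu)\}\ge\operatorname{erf}\{\sqrt nf(t_n)/4\}-o(1).$$

*Proof.* By Proposition 2 we may work with $\{\Pi_\theta\}$ and $\{\tilde\Pi_\theta\}$. Write $v_0=v(t_n)$, $\tilde v_0=\tilde v(t_n)$ and $\|x\|_*^2=\sum_ex_e^2$. Fix $\tau>0$, and give $w=\theta-\theta^0$ the prior density proportional to $1_B(w)e^{-\tau\|w\|_*^2/2}$.

By Proposition 2 and Lemma 2, $Z_\theta$ is constant on $\theta^0+B$ up to a factor $1+o(1)$. Up to such a factor, the joint density of $w$ and $u=y-\theta$ on $B\times B$ is proportional to
$$\exp\{-\tfrac12\tau\|w\|_*^2-\tfrac12v_0\|u\|_*^2+F(w,u)+R(w,u)\}.$$
Here
$$F=\nabla D(\theta^0)^T(w+u)-v'(t_n)\sum_e(w_eu_e^2/2+u_e^3/3)$$
is a cubic term, and $R$ is a remainder by Taylor's formula and (4). So Lemma 1 applies with $m=2n$.

Under the Gaussian law $\gamma$, the vector
$$\zeta=w-\frac{v_0}{v_0+\tau}(w+u)$$
is independent of the observation $w+u$ and has density proportional to $e^{-(v_0+\tau)\|\zeta\|_*^2/2}$. For any randomized estimator $\hat w$, we have $w-\hat w=\zeta-a$, where $a$ is independent of $\zeta$ under $\gamma$. Discarding the component along $a$ gives
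$$\|w-\hat w\|_*^2\ge\|\zeta\|_*^2-O_p(1).$$
This holds uniformly over estimators, because the squared component of $\zeta$ along a nonzero $a$ is distributed as $\chi_1^2/(v_0+\tau)$. By the $L^2$ bound in Lemma 1(c), it also holds under the actual joint law. The estimator $\hat w=v_0(y-\theta^0)/(v_0+\tau)$ has error exactly $\zeta$.

The variable $\{(v_0+\tau)\|\zeta\|_*^2-n\}/\sqrt{2n}$ is a quadratic term with variance one. By Lemma 1(c), uniformly in $\varrho$,
$$\sup_{\hat w}\mathbb P(\|w-\hat w\|_*^2\le\varrho)=\Phi\Big\{\frac{(v_0+\tau)\varrho-n}{\sqrt{2n}}\Big\}+o(1).$$
The same formula holds in the other experiment, with the same prior and with $\tilde v_0$ in place of $v_0$. The deficiency is at least the difference of the two suprema. For $\varrho=2n/(v_0+\tilde v_0+2\tau)$, this difference is
$$\operatorname{erf}\Big(\frac{\sqrt n}2\,\frac{\tilde v_0-v_0}{\tilde v_0+v_0+2\tau}\Big)+o(1).$$
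Replacing $\tau$ by zero changes the main term by at most $C\tau$, uniformly in $n$. Since $(\tilde v_0-v_0)/(\tilde v_0+v_0)=\tanh\{f(t_n)/2\}$, the claim follows on letting $n\to\infty$ and then $\tau\to0$. ∎

*Proof of Theorem 1.* Both $f$ and $f''$ are bounded on $I$. Taylor's formula with a step of order $\sqrt\eta$ gives
$$\max_I|f'|\le C\sqrt\eta.\tag{14}$$

For the lower bound we may assume $\sqrt n\eta\ge c$. Choose $t_n$ within $2r$ of a maximizer of $|f|$ and at least $2r$ from the endpoints of $I$. By (14),
$$|f(t_n)|\ge\eta-Cr\sqrt\eta=\{1-o(1)\}\eta.$$
Now apply Proposition 3, exchanging the two measures if $f(t_n)<0$.

For the upper bound we may assume $\sqrt n\eta\le C$. By Proposition 2, it suffices to bound $\|\Pi_\theta-\tilde\Pi_\theta\|_{TV}$ for $\theta\in\Theta_n(I)$. Write $V=V(\theta)$, $\gamma=N(0,V^{-1})$ and $\tilde\gamma=N(0,\tilde V^{-1})$. Let $1+\epsilon_j$ be the eigenvalues of $V^{-1/2}\tilde VV^{-1/2}$. Comparing the matrices edge by edge gives $|\epsilon_j|\le e^\eta-1$.

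Let $G$ be the quadratic term with $H=-(\tilde V-V)/2$. Then
$$\log\frac{d\tilde\gamma}{d\gamma}=G-\frac{s^2}2+o(1),\qquad s^2=\operatorname{Var}_\gamma G=\frac12\sum_j\epsilon_j^2\le\frac{n\eta^2}2+o(1).$$
By Lemma 1(a) and Le Cam's first lemma, $\gamma$ and $\tilde\gamma$ are mutually contiguous.

By (14), $\tilde v-v$ and $\tilde v'-v'$ tend to zero uniformly on $I$. So the difference $\tilde F-F$ of the polynomials (9) is $o(1)$ times a cubic term, and tends to zero in probability. Since $F$ and $G$ are asymptotically independent, Le Cam's third lemma shows that $\tilde F$ under $\tilde\gamma$ has the same limit laws as $F$ under $\gamma$. By Lemma 1(a), $\operatorname{Var}_{\tilde\gamma}\tilde F=\operatorname{Var}_\gamma F+o(1)$.

The two cubic tilts in Lemma 1(c) therefore cancel, and
$$\log\frac{d\tilde\Pi_\theta}{d\Pi_\theta}=G-\frac{s^2}2+o_p(1)$$
under $\gamma$, hence under $\Pi_\theta$. Under $\Pi_\theta$, $G$ is asymptotically $N(0,s^2)$. Consequently
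$$\|\Pi_\theta-\tilde\Pi_\theta\|_{TV}=\mathbb E_{\Pi_\theta}\Big(1-\frac{d\tilde\Pi_\theta}{d\Pi_\theta}\Big)_+=2\Phi(s/2)-1+o(1)\le\operatorname{erf}(\sqrt n\eta/4)+o(1).\qquad∎$$

## Appendix C

For $h>0$ and $b\in\{2h,3h,\ldots,\infty\}$, let $\nu^{h,b}$ be counting measure on $h\mathbb Z\cap[0,b)$. For $0<b\le\infty$, let $\nu^{0,b}$ be Lebesgue measure on $[0,b)$. Put
$$\rho(x)=\Big\{\frac{x/2}{\sinh(x/2)}\Big\}^2,\qquad\rho(0)=1,\qquad\rho(\infty)=0.$$
Then $\rho(x)=1-x^2/12+O(x^4)$ at zero, and $\rho(x)\sim x^2e^{-x}$ at infinity. The variance function of $\nu^{h,b}$ is
$$v(t)=t^{-2}\{\rho(ht)-\rho(bt)\}.\tag{15}$$

**Lemma 3.** *If $h_n\le C$ and $b_n\ge c$, then $\nu^{h_n,b_n}$ is regular on every compact interval in $(0,\infty)$.*

*Proof.* The law $\nu^{h,b}_t$ is stochastically dominated by the exponential law with rate $t$, which gives (R1). Its characteristic function satisfies
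$$|\phi(s)|^2=\frac{1+\sigma_b}{1+\sigma_h},\qquad\sigma_x=\frac{\sin^2(xs/2)}{\sinh^2(xt/2)},\quad\sigma_0=\frac{s^2}{t^2},\quad\sigma_\infty=0.$$
For $|s|\le\pi/h$ we have $\sigma_h\ge cs^2$ and $\sigma_b\le C$. This gives (R2) when $|s|$ exceeds a large constant.

The admissible triples $(h,b,t)$ form a compact set, with $h=0$ and $b=\infty$ included. On it $v$ is continuous and positive, so Taylor's formula gives (R2) for small $|s|$. In the remaining compact range, $|\phi(s)|$ is jointly continuous, and it is less than one because $0<|s|\le\pi/h$. ∎

*Proof of Theorem 2.* Multiply the weights by $h=M_n$ and divide the parameters by $h$. We must then compare $\mathcal E_n(\nu^{h,\infty})$ with $\mathcal C_n$ over $\Theta_n((L_n/M_n,1])$.

*Lower bound.* If $h\le1$, apply Proposition 3 with $I=[1/2,1]$ and $t_n=1-2r$. Its parameter set is contained in ours for large $n$, because $4r<n^{-1/3}$. By (15), $f(t_n)=-\log\rho(ht_n)$, which gives the required bound.

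If $h>1$, the weights are functions of those on the finer grid with span $h/\lceil h\rceil\in[1/2,1]$. The deficiency is at least that of the finer grid, which tends to one.

*Upper bound.* We may assume $h\to0$. We use a standard fact on exponential families; compare Ehm and Müller (1983). For independent weights with laws $\lambda_t$ and $\kappa_t$, the sum is sufficient and has law $(\lambda*\kappa)_t$. Hence $\mathcal E_n(\lambda*\kappa)$ is exactly equivalent to the product experiment $\mathcal E_n(\lambda)\otimes\mathcal E_n(\kappa)$. Applying kernels to the first factor alone gives
$$\Delta\{\mathcal E_n(\lambda*\kappa),\mathcal E_n(\tilde\lambda*\kappa)\}\le\Delta\{\mathcal E_n(\lambda),\mathcal E_n(\tilde\lambda)\}.\tag{16}$$

We choose a common factor $\kappa$ that contains the whole singularity at $t=0$. Fix $\varepsilon>0$, write $\delta_x$ for the unit mass at $x$, and put
$$\lambda=\sum_{j\ge0}e^{-\varepsilon hj}\delta_{hj},\qquad\tilde\lambda=\lambda*\nu^{0,h},\qquad\kappa=\delta_0+(1-e^{-\varepsilon h})\sum_{j\ge1}\delta_{hj}.$$
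The generating function identity
$$\frac1{1-x}=\frac1{1-e^{-\varepsilon h}x}\cdot\frac{1-e^{-\varepsilon h}x}{1-x}$$
shows that $\lambda*\kappa=\nu^{h,\infty}$. It follows that $\tilde\lambda*\kappa=\nu^{h,\infty}*\nu^{0,h}=\nu^{0,\infty}$.

Both $\lambda$ and $\tilde\lambda$ are regular on $[0,1]$, with $J=[-\varepsilon/2,2]$. For $\lambda$ this follows from Lemma 3, since $\lambda_t=\nu^{h,\infty}_{t+\varepsilon}$. For $\tilde\lambda$ we take span zero. The density of $\tilde\lambda_t$ is proportional to $e^{-ta-\varepsilon h\lfloor a/h\rfloor}$ on $[0,\infty)$. It satisfies (R1) and has uniformly bounded variation, so its characteristic function is $O(1/|s|)$. This gives (R2) for $|s|$ above a large constant. Below that constant we have $|s|\le\pi/h$ for large $n$, and the bound is inherited from the convolution factor $\lambda_t$.

Uniformly on $[0,1]$, the two variance functions satisfy
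$$v(t)=\frac{1+O(h^2)}{(t+\varepsilon)^2},\qquad\tilde v(t)=v(t)+\frac{h^2}{12}+O(h^4).$$
By (16) and Theorem 1, the distance over $\Theta_n((0,1])$ is at most
$$\operatorname{erf}\{(1+\varepsilon)^2\sqrt n\,h^2/48\}+o(1).$$
Let $n\to\infty$ and then $\varepsilon\to0$. ∎

*Proof of Theorem 3.* For (1), apply Theorem 1 to $\nu^{1,q}$ and $\nu^{1,\infty}$. By (15), the ratio of their variances is $1-\rho(qt)/\rho(t)$. If $q$ is bounded, both sides of (1) tend to one. If $q\to\infty$, then uniformly on $[L,M]$,
$$\rho(qt)/\rho(t)=\{4+o(1)\}q^2e^{-qt}\sinh^2(t/2).$$
For large $q$ the leading term is largest at $t=L$, and (1) follows.

For the upper bound in (2), we may assume that the argument of erf is bounded. Take
$$b=(\tfrac12\log n+3\log\log n)/L,\qquad h=b/q.$$
Then $h=O(n^{-1/4})$ and $\rho(bL)=o(n^{-1/2})$. By (15), the largest absolute log variance ratio is $h^2M^2/12+o(n^{-1/2})$. Theorem 1 gives the bound.

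For the lower bound, take any sequence $h=h_n$ and put $b=qh$. We may assume that the distance stays bounded away from one. The weights of $\mathcal F^h_{n,q}$ are functions of those of $\mathcal E_n(\nu^{h,\infty})$, so Theorem 2 gives
$$\Delta(\mathcal F^h_{n,q},\mathcal C_n)\ge\operatorname{erf}(\sqrt n\,h^2M^2/48)-o(1).\tag{17}$$
In particular $h\to0$.

If $b<1$ along a subsequence, the weights are functions of those of the model with cutoff $b\lceil1/b\rceil\in[1,2]$. By Theorem 1 that model is at distance $1-o(1)$ from $\mathcal C_n$, which contradicts our assumption. So $b\ge1$ for large $n$, and Theorem 1 forces $\rho(bL)=O(n^{-1/2})$. Since $\rho(x)\ge e^{-x}$, we obtain $h=b/q\ge\{1-o(1)\}\log n/(2Lq)$. Substituting this in (17) proves (2). ∎
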